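# The Boundary of Instability for Sharing Systems with Retransmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jelenković and Skiani proved that the M/G/1 processor sharing (PS) queue in which every failure restarts all jobs is unstable at every load, provided that the time $A$ between failures has finite mean. We determine how far this assumption can be relaxed. For light-tailed jobs and an arbitrary distribution of $A$, we give a necessary and sufficient condition for stability at some positive load. Instability at all loads, with throughput vanishing along a sequence of times, persists whenever $\mathbb E[A/\log^c(e+A)]<\infty$ for some $c<4$. The exponent is sharp: for $c=4$ we construct a channel on which the queue with light-tailed jobs is stable at every load below one. Making the availability periods of this channel stochastically *longer* can destroy stability at all loads. Finally, for jobs of fixed size and $A$ with a regularly varying tail of index $-\alpha\in(-1,0)$, we find the critical load exactly. It lies strictly between 0 and 1, although failures have zero long-run rate.

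## 1 Introduction

Restarting is a simple way to recover from a failure, and processor sharing is a simple way to divide a server fairly. The two interact badly. A job that shares the server with many others needs a long failure-free period to finish, and more jobs arrive while it waits for one.

The restart model with i.i.d. availability periods $A_1,A_2,\dots$ goes back to [7]. The heavy-tailed delays that it causes for a single job were analyzed in [2, 10]. Marbukh [13] found instability at light load in a Markov model of bandwidth sharing with retransmissions.

The closest work is that of Jelenković and Skiani [9]. They proved that if $\mathbb EA<\infty$, the M/G/1 PS queue with restarts tends to infinity almost surely at every positive arrival rate. If job sizes are also bounded away from zero, departures eventually stop. The finite mean is the only substantive assumption on the channel, and we know of no analysis of this queue without it.

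A theorem of Kesten [12] implies that when $\mathbb EA=\infty$ and the load is below one, the queue empties infinitely often (Proposition 2). Failures then have zero long-run rate, so one might expect stability. We show that this is false and locate the true boundary. Our contributions are as follows.

* **A criterion.** We attach to the law of $A$ an index $\delta\in[0,\infty]$. If $\delta=0$, the throughput, defined as a lower limit, is zero at every load and for every job size distribution (Theorem 1). If $\delta>0$ and the jobs are light-tailed, then at loads below $\delta/(1+\delta)$ the queue has the same limit law as without failures (Theorem 2).
* **The sharp logarithmic moment.** The condition $\mathbb E[A/\log^c(e+A)]<\infty$ forces instability at all loads if and only if $c<4$ (Theorems 3 and 4). Our example also shows that stability is not monotone in the availability periods (Corollary 2).
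* **An exact critical load.** For regularly varying tails of index $-\alpha\in(-1,0)$ and jobs of fixed size, the critical load is the unique root of an explicit equation involving only $\alpha$ (Theorem 5). For such tails and any job sizes bounded away from zero and infinity, the critical load lies strictly between 0 and 1 (Theorem 6). First come first serve (FCFS) is then stable at every load below one (Proposition 4).

The intuition is that a backlog of size $x$ is fed by periods shorter than $x$ and cleared by a period several times longer. The chance of going for a time $v$ with no period longer than $x$ decays like $e^{-\gamma(x)v}$, where $\gamma(x)$ is the Cramér root used for a single job in [2]. A backlog growing at rate $\rho$ therefore reaches $x$ with probability roughly $\exp(-\rho^{-1}\int_0^x\gamma)$. Stability at light load depends on whether this probability is polynomially small.

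Section 2 gives the definitions and Section 3 proves the criterion. Section 4 treats logarithmic moments, Section 5 treats regularly varying periods, and Section 6 concludes.

## 2 Definitions and Notation

The server has unit capacity. The availability periods $A,A_1,A_2,\dots$ are i.i.d. in $(0,\infty)$, with $\bar G(x)=\mathbb P(A>x)$. Failures occur at $T_n=A_1+\dots+A_n$. We put $T_0=0$ and $n(t)=\max\{n:T_n\le t\}$. At a failure every job loses its attained service and keeps its original size. As in [9], a job must finish strictly before the failure in order to leave.

Jobs arrive in an independent Poisson process of rate $\lambda>0$, with i.i.d. sizes distributed as $B>0$. **Throughout, $\rho=\lambda\mathbb EB<1$.** Unless stated otherwise, the discipline is PS and the system starts empty. Jobs are *light-tailed* if $\mathbb Ee^{sB}<\infty$ for some $s>0$.

Let $Z_t$ and $Y(t)$ be the number and the total size of the arrivals in $(0,t]$, and let $Q_t$ be the number of jobs present at $t$. The list $X_n$ of the sizes of the jobs present at $T_n$ is a Markov chain. We write $W_n$ for the sum of these sizes.

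**Definition 1.** The queue is *stable* if $(Q_t)_{t\ge0}$ is tight. Its *throughput* is
$$\Lambda=\liminf_{t\to\infty}\mathbb E[Z_t-Q_t]/t .$$
For fixed laws of $A$ and $B$, the *critical load* $\rho_c$ is the supremum of the stable loads, or 0 if there are none.

Since $Q_t\le Z_t$ and $(Z_t/t)_{t\ge1}$ is uniformly integrable, a stable queue has $\Lambda=\lambda$. Without failures, it is classical [11] that
$$\lim_{t\to\infty}\mathbb P(Q_t=k)=(1-\rho)\rho^k,\qquad k\ge0. \tag{2.1}$$

**Definition 2.** Fix $x_*$ with $\mathbb P(A\le x_*)>0$. For $x\ge x_*$, let $\gamma(x)\ge0$ be the unique solution of
$$\mathbb E\big[e^{\gamma(x)A};\,A\le x\big]=1, \tag{2.2}$$
and put $\gamma(x)=\gamma(x_*)$ for $x<x_*$. Define
$$\Gamma(x)=\int_0^x\gamma(y)\,dy,\qquad \delta=\liminf_{x\to\infty}\frac{\Gamma(x)}{\log x}.$$

The index $\delta$ does not depend on $x_*$. The function $\gamma$ is nonincreasing, so $\Gamma$ is concave. We also use the truncated means
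$$\ell(x)=\mathbb E[A;A\le x],\qquad m(x)=\mathbb E\min(A,x)=\ell(x)+x\bar G(x)=\int_0^x\bar G(y)\,dy .$$

**Lemma 1.** *For $x\ge x_*$,*
$$\bar G(x)/m(x)\le\gamma(x)\le\bar G(x)/\ell(x).$$
*Consequently $\gamma(x)\to0$, $\log m(x)\le\Gamma(x)+O(1)$, and $\Gamma$ is bounded if and only if $\mathbb EA<\infty$.*

*Proof.* Equation (2.2) reads $\mathbb E[e^{\gamma A}-1;A\le x]=\bar G(x)$. Since $u\le e^u-1\le ue^u$,
$$\gamma(x)\ell(x)\le\bar G(x)\le\gamma(x)\,\mathbb E[Ae^{\gamma(x)A};A\le x]. \tag{2.3}$$
The first inequality is the upper bound. The second gives $\gamma\ell\ge\bar Ge^{-\gamma x}\ge\bar G\,(1-\gamma x)$, which is the lower bound. The remaining claims follow from these bounds and their integrals. ∎

**Lemma 2.** *Suppose that some jobs are deleted, on arrival or at failure epochs. On every sample path and at all times, the jobs in the reduced system form a subset of those in the original one.*

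*Proof.* While the inclusion holds, every common job is served at least as fast in the reduced system, and so has at least as much attained service there. Hence no job can leave the original system first. ∎

In particular, by thinning the arrivals, the queue is stable at every load below $\rho_c$.

## 3 M/G/1 Queue with General Availability Periods

In this section the law of $A$ is arbitrary. We prove instability in Subsection 3.1 and stability in Subsection 3.2, and compare with FCFS in Subsection 3.3.

### 3.1 Instability of the Processor Sharing Queue

When $\mathbb EA=\infty$, no backlog lasts forever. We therefore need to deduce instability from backlogs that merely last long. Put
$$Q_t^*=\sup_{v\le t}Q_v,\qquad q^*=\limsup_{t\to\infty}\mathbb EQ_t^*/t .$$

**Proposition 1.** *(a) If $q^*>0$, then $\Lambda<\lambda$. If $q^*\ge\lambda$, then $\Lambda=0$.*

*(b) For $\eta>0$ and $K\ge0$, let $N=\inf\{i\ge1:Q_{T_i}<\eta T_i-K\}$ and $p(t)=\mathbb P(T_N\ge t)$, where $T_\infty=\infty$. Then*
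$$q^*\ge\eta\,\limsup_{t\to\infty}\frac{\log\big(t\,p(t)/m(t)\big)}{\log t}.$$

*Proof.* (a) For every integer $k\ge2$,
$$Q_t^*\le\sum_{j=1}^{k-1}Q_{jt/k}+\max_{0\le j<k}\big(Z_{(j+1)t/k}-Z_{jt/k}\big).$$
Since $\mathbb EQ_v\le(\lambda-\Lambda)v+o(v)$, we get $q^*\le(k-1)(\lambda-\Lambda)/2+\lambda/k$. If $\Lambda=\lambda$, letting $k\to\infty$ gives $q^*=0$. Taking $k=2$ gives $q^*\le\lambda-\Lambda/2$.

(b) For $s>0$ let $g(s)=\mathbb E\sum_{0\le i<N}e^{-sT_i}$, which is finite. The pair $(T_i,\mathbf 1\{N>i\})$ is independent of $A_{i+1}$, so telescoping gives
$$1-\mathbb Ee^{-sT_N}=g(s)\,(1-\mathbb Ee^{-sA}). \tag{3.1}$$

Delete all jobs at $T_N$, start the same construction afresh, and repeat. This divides time into i.i.d. cycles, one of which may be infinite. Let $\tau$ be an independent exponential time of rate $s$. Let $\Delta$ be the time from the start of the cycle containing $\tau$ until $T_{n(\tau)}$. Summing over cycles and over the periods in a cycle, and using (3.1),
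$$\mathbb E\Delta=\frac{(1-\mathbb Ee^{-sA})\;\mathbb E\sum_{i<N}T_ie^{-sT_i}}{1-\mathbb Ee^{-sT_N}}=-\frac{g'(s)}{g(s)} .$$

At time $T_{n(\tau)}$ the reduced system holds at least $\eta\Delta-K$ jobs. Lemma 2 thus gives $\eta\Delta-K\le Q^*_\tau$, and hence
$$\limsup_{s\downarrow0}\frac{-sg'(s)}{g(s)}\le \frac{q^*}{\eta} .$$
Integrating, $g(1/t)\le t^{q^*/\eta+o(1)}$. Since $1-e^{-a/t}\le\min(a,t)/t$, identity (3.1) at $s=1/t$ yields
$$(1-e^{-1})\,p(t)\le t^{q^*/\eta+o(1)}\,m(t)/t ,$$
which is the claim. ∎

**Theorem 1.** *Let $\rho_\beta=\lambda\beta\,\mathbb P(B\ge\beta)$. If $\delta<\rho_\beta/(1+2\rho_\beta)$ for some $\beta>0$, then $\Lambda<\lambda$, so the queue is unstable. If $\delta=0$, then $\Lambda=0$.*

*Proof.* Fix $\beta$ with $\rho_\beta>0$, and call a job *large* if its size is at least $\beta$. Take $0<\eta<\lambda\mathbb P(B\ge\beta)$ and put $r=\eta\beta<1$ and $K=\eta x_*$. We bound $p(t)$ from below.

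By the strong law, there is $k_0$ such that, with positive probability, at least $\eta v-k_0$ large jobs arrive in $(T_1,T_1+v]$ for every $v\ge0$. Also with positive probability, $T_1\le x_*$ and at least $k_0+x_*/\beta$ large jobs are present at $T_1$; it suffices that they arrive within $\beta/2$ of the end of the period. These two events and the sequence $(A_i)_{i\ge2}$ are mutually independent. Let $E$ be the intersection of the two events.

For $i\ge1$ define
$$y_i=x_*+r(T_i-T_1),\qquad F_i=\{A_{j+1}\le y_j\text{ for }1\le j<i\}.$$
If $y_j/\beta$ or more large jobs are present at $T_j$ and $A_{j+1}\le y_j$, then no large job receives $\beta$ units of service strictly before $T_{j+1}$. By induction, on $E\cap F_i$ no large job leaves during $[T_1,T_i]$, and
$$Q_{T_j}\ge y_j/\beta\ge\eta T_j-K,\qquad1\le j\le i .$$
With $\sigma=\min\{i:T_i-T_1\ge t\}$, it follows that $p(t)\ge\mathbb P(E)\,\mathbb P(F_\sigma)$.

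Let $H(y)=\exp\{(1+1/r)\,\Gamma(y/(1+r))\}$. For $a\le y$, the monotonicity of $\gamma$ gives
$$\log\frac{H(y+ra)}{H(y)}=\frac1r\int_y^{y+ra}\gamma\Big(\frac v{1+r}\Big)dv\ge\gamma(y)\,a .$$
By (2.2), $H(y_i)\mathbf 1_{F_i}$ is therefore a submartingale. For large $t$ and $i\le\sigma$, on $F_i$ we have $y_i\le(1+r)(x_*+rt)\le(1+r)t$. Optional stopping gives
$$1\le H(x_*)\le e^{(1+1/r)\Gamma(t)}\,\mathbb P(F_\sigma).$$

Together with Lemma 1, this shows that $p(t)/m(t)\ge c\,e^{-(2+1/r)\Gamma(t)}$ for some $c>0$ and all large $t$. By Proposition 1(b),
$$q^*\ge\eta\,\big(1-(2+1/r)\,\delta\big).$$
Under the first hypothesis, the right side is positive for $r$ close to $\rho_\beta$. If $\delta=0$, letting $\eta\uparrow\lambda\mathbb P(B\ge\beta)$ and then $\beta\downarrow0$ gives $q^*\ge\lambda$. Proposition 1(a) finishes the proof. ∎

The almost sure conclusion of [9] does not extend to any law with infinite mean. This follows from Kesten's result [12] that $\limsup A_{n+1}/T_n=\infty$ for such laws. We include a short derivation.

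**Proposition 2.** *If $\mathbb EA=\infty$, then almost surely the queue is empty at arbitrarily large times.*

*Proof.* Fix $L$ with $\rho(1+1/L)<1$. For an integer $y_0\ge x_*$, let $y_n=y_0+LT_n$. By concavity and (2.2),
$$e^{\Gamma(y_n)/L}\,\mathbf 1\{A_{i+1}\le y_i\text{ for all }i<n\}$$
is a nonnegative supermartingale, so it has a finite limit. Since $\Gamma(y_n)\to\infty$, almost surely $A_{n+1}>y_0+LT_n$ for some $n$. As $y_0$ is arbitrary, $A_{n+1}>LT_n$ infinitely often. For all large such $n$, the strong law gives $Y(T_{n+1})<A_{n+1}$, so the server cannot be busy throughout that period. ∎

### 3.2 Stability of the Processor Sharing Queue

Here the jobs are light-tailed, so $\varphi(s)=\lambda(\mathbb Ee^{sB}-1)\sim\rho s$ as $s\downarrow0$. We first show that a long period erases the backlog.

**Lemma 3.** *Let $\rho<r<1$ and $M=\sup\{Y(v):v\ge0,\ Y(v)\ge rv\}$. Then $M$ has an exponentially bounded tail. Given any initial state with $W_0=w$, and given $A_1=a>w/(1-r)$, the variable $W_1$ is stochastically at most $M/r$.*

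*Proof.* Choose $r'\in(\rho,r)$ and $s>0$ with $\varphi(s)\le r's$. Then $e^{s(Y(v)-r'v)}$ is a supermartingale. If $M>x$, it exceeds $e^{s(1-r'/r)x}$ at some time. The maximal inequality gives the tail bound.

If the server is busy throughout the period, then $w+Y(a)\ge a$. Hence $Y(a)\ge ra$ and $W_1\le w+Y(a)\le Y(a)/r$. Otherwise, either $W_1=0$, or the last busy period began at some time $a-v$. In that case the work arriving in $[a-v,a]$ is at least $v$ and at least $W_1$. Reversing time in the arrival process proves the claim. ∎

Because the periods have infinite mean, the usual passage from the chain $(X_n)$ to continuous time is unavailable. We use exchangeability instead.

**Proposition 3.** *Let $\mathbb EA=\infty$ and let the jobs be light-tailed. Let $H\ge0$ be nondecreasing with $H(w)\le e^{o(w)}$. Suppose that, for some $w_0$,*
$$\mathbb E[H(W_1)\mid X_0]\le H(W_0)-1\quad\text{whenever }W_0>w_0 .$$
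*Then (2.1) holds for the queue with restarts.*

*Proof.* *Step 1: the chain returns to $\emptyset$ in finite mean time.* Fix $r\in(\rho,1)$ and suppose $W_0\le w_0$. If $A_1>w_0/(1-r)$, Lemma 3 applies. Otherwise $W_1\le w_0+Y(w_0/(1-r))$. So $\mathbb EH(W_1)\le C$, uniformly over these states. Moreover,
$$\mathbb P(X_1=\emptyset)\ge p_0:=\mathbb E[e^{-\lambda A};A>w_0]>0 .$$
The function $H(W)+p_0^{-1}(C+1)\mathbf 1\{X\ne\emptyset\}$ thus has drift at most $-1$ at every nonempty state, and finite drift at $\emptyset$. Foster's argument [1] gives the claim.

Start the chain at $\emptyset$, and let $\nu(n)$ be its last visit to $\emptyset$ up to step $n$. By the strong law for regenerative sequences, there is a probability law $\pi$ on $[0,\infty)$ such that, for each $w$, almost surely
$$\frac{\nu(n)}n\to1,\qquad\frac1n\sum_{i=1}^n\mathbf 1\{W_i>w\}\to\pi(w,\infty). \tag{3.2}$$

*Step 2: $W_{n(t)}$ is tight as $t\to\infty$.* Let $\xi_i$ record $A_i$ together with the sizes and relative arrival times of the jobs arriving in period $i$. The $\xi_i$ are i.i.d., and the event $\{n(t)=n\}=\{T_n\le t<T_n+A_{n+1}\}$ is invariant under permutations of $\xi_1,\dots,\xi_n$.

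Given $n(t)=n\ge1$, choose $J$ uniformly from $\{1,\dots,n\}$, independently of everything else. Let $\widetilde W$ be the total size present at $T_n$ in a system started empty at $T_{n-J}$. It is the same function of $(\xi_{n-J+1},\dots,\xi_n)$ as $W_J$ is of $(\xi_1,\dots,\xi_J)$. So $\widetilde W$ and $W_J$ have the same law.

If $n-J\le\nu(n)$, then by Lemma 2 both systems are empty at $T_{\nu(n)}$, so $\widetilde W=W_n$. Since $n(t)\to\infty$ almost surely, (3.2) and bounded convergence give
$$\mathbb P(W_{n(t)}>w)=\mathbb P(W_J>w)+o(1)\to\pi(w,\infty).$$

*Step 3: the limit law.* By Blackwell's theorem with infinite mean [1], the expected number of failures in $[t-v,t]$ tends to zero for each $v$. Hence the age $t-T_{n(t)}$ tends to infinity in probability.

Condition on the failure process and on $X_{n(t)}$; the arrivals after $T_{n(t)}$ are still Poisson. If $W_{n(t)}\le w$ and the age is $a$, the server is busy throughout $(T_{n(t)},t)$ with probability at most $\mathbb P(w+Y(a)\ge a)$. This tends to zero as $a\to\infty$. Once the queue has emptied, it coincides up to time $t$ with the failure-free queue started empty at $T_{n(t)}$, by Lemma 2. The latter satisfies (2.1), and Step 2 completes the proof. ∎

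**Theorem 2.** *If the jobs are light-tailed and $\rho<\delta/(1+\delta)$, where the ratio is 1 for $\delta=\infty$, then the queue is stable and satisfies (2.1).*

*Proof.* Since $\delta>0$, Lemma 1 gives $\mathbb EA=\infty$. Choose $r$ with $\rho<r<\delta/(1+\delta)$, so that $\kappa=(1-r)/r>1/\delta$. Write $y=w/(1-r)$ and set
$$H(w)=e^{\kappa\Gamma(y)}=e^{o(w)} .$$
By concavity, $H(w+v)\le H(w)e^{\gamma(y)v/r}$. Fix $\varepsilon>0$ with $\rho/r<1-\varepsilon$. Since $\gamma(y)\to0$, for all large $w$ and every $a$,
$$\mathbb EH(w+Y(a))\le H(w)\,e^{a\varphi(\gamma(y)/r)}\le H(w)\,e^{(1-\varepsilon)\gamma(y)a}.$$

We use this when $A_1\le y$, and Lemma 3 when $A_1>y$. Since $e^{(1-\varepsilon)u}\le e^u-\varepsilon u$ for $u\ge0$, equation (2.2) gives, from any state with $W_0=w$ large,
$$\mathbb EH(W_1)\le H(w)-\varepsilon\,\ell(y)\,\gamma(y)e^{\kappa\Gamma(y)}+\mathbb EH(M/r).$$
The last term is a finite constant. By Proposition 3, it remains to show that $\gamma(y)e^{\kappa\Gamma(y)}\to\infty$.

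Take $\delta'\in(1/\kappa,\delta)$ and put $x=\exp\{(\Gamma(y)+1)/\delta'\}$. For large $y$ we have $\Gamma(x)\ge\delta'\log x=\Gamma(y)+1$. Thus $x>y$, and concavity gives $1\le(x-y)\gamma(y)\le x\gamma(y)$. Therefore
$$\gamma(y)e^{\kappa\Gamma(y)}\ge\exp\{(\kappa-1/\delta')\Gamma(y)-1/\delta'\}\to\infty .\qquad∎$$

Theorems 1 and 2 together give the criterion.

**Corollary 1.** *For light-tailed jobs and any law of $A$, we have $\rho_c>0$ if and only if $\delta>0$. If the jobs have a fixed size and $\delta<1/2$, then*
$$\frac{\delta}{1+\delta}\le\rho_c\le\frac{\delta}{1-2\delta}.$$

### 3.3 Comparison with the First Come First Serve Queue

The next result shows that the loss of capacity at infinite mean is caused by sharing.

**Proposition 4.** *If $\mathbb EA=\infty$ and $0<\beta\le B\le b<\infty$, then the FCFS queue with restarts is stable for every $\rho<1$.*

*Proof.* A failure adds at most $b$ to the remaining work. The number of failures in $[t-v,t]$ is at most
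$$1+\max\{k\le n(t):A_{n(t)}+\dots+A_{n(t)-k+1}\le v\}.$$
Reversing the first $n(t)$ periods shows that this process, indexed by $v\in[0,t]$, has the law of $1+n(v)$. The remaining work at time $t$ is thus stochastically at most
$$\sup_{v\ge0}\{Y(v)+b(1+n(v))-v\}.$$
This is almost surely finite, because $n(v)/v\to0$. Every job except the one in service contributes at least $\beta$ to the remaining work, so $(Q_t)$ is tight. ∎

## 4 Logarithmic Moment Conditions

We now find how much the moment assumption of [9] can be weakened. The last step of the next proof is the extremal problem behind the constant 4 in online bidding; see [5].

**Theorem 3.** *If $\mathbb E[A/\log^c(e+A)]<\infty$ for some $c<4$, then $\delta=0$. Hence the queue is unstable, with $\Lambda=0$, at every load and for every job size distribution.*

*Proof.* We may take $c>0$. For large $x$ and all $a>0$,
$$\min(a,x)\le\log^c(e+x)\cdot a/\log^c(e+a),$$
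so $m(x)=O(\log^cx)$. Put $z_k=\exp(e^k)$ and $h_k=\log m(z_k)$. Then $h_k$ is nondecreasing and $h_k\le ck+O(1)$.

For large $k$ and $x\in[z_{k-1},z_k]$,
$$\ell(x)\ge\int_0^{z_{k-2}}\big(\bar G(v)-\bar G(x)\big)dv\ge m(z_{k-2})-\frac{z_{k-2}\,m(z_{k-1})}{z_{k-1}}\ge\frac{m(z_{k-2})}2 .$$
Integrating the upper bound of Lemma 1 gives
$$\Gamma(z_k)-\Gamma(z_{k-1})\le2e^{h_k-h_{k-2}} . \tag{4.1}$$

Suppose that $\delta>0$. Then $\Gamma(z_k)\ge c'e^k$ for some $c'>0$ and all large $k$. Summing (4.1), we find an index $i=i(k)\le k$ with
$$h_i-h_{i-2}\ge k-\log k-O(1).$$
In particular, $i(k)\to\infty$. Let $c_-=\liminf h_k/k\in[0,c]$. Then
$$h_{i-2}\ge c_-i-o(k)\ge(c_-/c)\,h_i-o(k).$$
The last two displays give
$$k-o(k)\le(1-c_-/c)\,h_i\le(1-c_-/c)\,h_k .$$
Dividing by $k$ and taking the lower limit, we get $1\le c_-(1-c_-/c)\le c/4$, a contradiction. So $\delta=0$, and Theorem 1 applies. ∎

To show that 4 is sharp, we place the periods on widely separated scales. In each gap, the backlog must grow through short periods while remaining exposed to the much longer ones of the next scale.

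**Theorem 4.** *There is an absolutely continuous law with $\mathbb E[A/\log^4(e+A)]<\infty$ and $\delta=\infty$. On this channel, the queue with light-tailed jobs satisfies (2.1) for every $\rho<1$.*

*Proof.* For $j\ge1$ put
$$L_j=\exp(2^j-j),\qquad x_j=e^{L_j},\qquad\mu_j=e^{-j}L_j^4 .$$
With probability $c_0\mu_j/x_j$, let $A$ be uniform on $[x_j,2x_j]$, where $c_0$ is a normalizing constant. Then
$$\mathbb E[A/\log^4(e+A)]\le2c_0\sum_je^{-j}<\infty .$$

As $j\to\infty$, uniformly for $x\in[x_j/2,x_j)$,
$$\bar G(x)\sim c_0\mu_j/x_j,\qquad\ell(x)\sim\tfrac32c_0\mu_{j-1}.$$
For such $x$, the event $A\le x$ implies $A\le2x_{j-1}$. Also $\gamma(x)x_{j-1}\to0$ by Lemma 1, since $L_{j-1}=o(L_j)$. So (2.3) gives $\gamma(x)\sim\bar G(x)/\ell(x)$. Integrating over $[x_j/2,x_j)$, for large $j$ we obtain
$$\Gamma(x_j)\ge\frac{\mu_j}{4\mu_{j-1}}=\tfrac14\exp(2^{j+1}-5)=\tfrac14e^{j-4}L_{j+1}.$$
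Thus $\Gamma(x)/\log x\ge e^{j-4}/4$ on $[x_j,x_{j+1}]$. Hence $\delta=\infty$, and Theorem 2 applies. ∎

**Corollary 2.** *There are absolutely continuous $A$ and $A'$, with $A'$ stochastically larger than $A$, such that for every light-tailed job size distribution the critical load is 1 under $A$ and 0 under $A'$.*

*Proof.* Take $A$ from Theorem 4. By Markov's inequality, $\bar G(x)\le C(\log x)^4/x$ for $x\ge e^4$, with some $C\ge1$. Let $A'$ have tail $\min\{1,C(\log x)^4/x\}$ for $x\ge e^4$, and tail 1 before that. For $A'$ we have $\ell(x)\sim C(\log x)^5/5$. Lemma 1 then gives $\Gamma(x)=O(\log\log x)$, so $\delta=0$. ∎

## 5 Critical Load for Regularly Varying Availability Periods

Throughout this section, $\bar G$ is regularly varying with index $-\alpha$, where $0<\alpha<1$, and $0<\beta\le B\le b<\infty$. Karamata's theorem [3] gives
$$m(x)\sim\frac{x\bar G(x)}{1-\alpha},\qquad\ell(x)\sim\frac{\alpha\,x\bar G(x)}{1-\alpha}. \tag{5.1}$$
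By Lemma 1, it follows that $1-\alpha\le\delta\le(1-\alpha)/\alpha$.

To find $\rho_c$ exactly, we must account for periods that clear only part of the backlog. We begin with a drift test for instability.

**Proposition 5.** *Suppose that there are $\theta\in(0,\alpha)$ and $L,c_1,w_0>0$ such that, from every state with $W_0=w\ge w_0$,*
$$\mathbb E[W_1^\theta;\,A_1\le Lw]\ge w^\theta\big(1+c_1\bar G(w)\big).$$
*Then $\Lambda<\lambda$.*

*Proof.* Start empty and let $R_n=T_n+Y(T_n)\ge W_n$. Let $\mathcal F_n$ be the history up to $T_n$. When $W_n=w\ge w_0$, concavity and (5.1) give
$$\mathbb E[R_{n+1}^\theta-R_n^\theta;\,A_{n+1}\le Lw\mid\mathcal F_n]\le w^{\theta-1}(1+\rho)\,\ell(Lw)\le Cw^\theta\bar G(w).$$
Put $\varepsilon=\min(1/2,c_1/C)$ and $V_n=W_n^\theta-\varepsilon R_n^\theta$. Then
$$\mathbb E[V_{n+1};\,A_{n+1}\le LW_n\mid\mathcal F_n]\ge V_n\quad\text{on }\{W_n\ge w_0\}. \tag{5.2}$$

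Let $E_1=\{T_1\le x_*,\ V_1\ge1,\ \varepsilon^{1/\theta}R_1\ge w_0\}$. This event has positive probability: it occurs if $T_1\le x_*$ and sufficiently many jobs arrive in the first period, all within $\beta/2$ of its end. Define
$$E_{n+1}=E_n\cap\{A_{n+1}\le LW_n,\ V_{n+1}>0\}.$$
On $E_n$ we have $W_n\ge\varepsilon^{1/\theta}R_n\ge w_0$. By (5.2), $V_n\mathbf 1_{E_n}$ is a nonnegative submartingale.

Let $t>x_*$ and $\sigma=\min\{n:T_n\ge t\}$. For $n\le\sigma$, on $E_n$ we have $T_n\le t+LY(t)$. So the stopped submartingale is at most $\Xi^\theta$, where $\Xi=Y(t+LY(t))$. Now $\mathbb E\,\Xi^2=O(t^2)$, and $\mathbb P(\Xi>(1+L)t)$ is exponentially small in $t$ because $\rho<1$. Optional stopping gives
$$\mathbb P(E_1)\le((1+L)t)^\theta\,\mathbb P(E_\sigma)+o(1).$$

On $E_\sigma$ we have $Q_{T_i}\ge W_i/b\ge\eta T_i$ for all $i\le\sigma$, with $\eta=\varepsilon^{1/\theta}/b$. Taking $K=0$ in Proposition 1, we thus have $p(t)\ge ct^{-\theta}$ for large $t$. Since $m(t)=t^{1-\alpha+o(1)}$, that proposition yields $q^*\ge\eta(\alpha-\theta)>0$ and $\Lambda<\lambda$. ∎

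### 5.1 Jobs of Fixed Size

By rescaling time, assume $B\equiv1$, so that $\lambda=\rho$ and $W_n=Q_{T_n}$. Let $\Theta$ be the bounded solution of
$$\Theta(u)=\int_{(u-1)^+}^u\big(1+\rho\,\Theta(v)\big)\,dv,\qquad u\ge0. \tag{5.3}$$
It exists and is unique, because the right side is a $\rho$-contraction in the supremum norm. Its right derivative is
$$\Theta'(u)=\mathbf 1\{u<1\}+\rho\big(\Theta(u)-\Theta((u-1)^+)\big). \tag{5.4}$$
Solving on successive unit intervals gives the sum familiar from Erlang's M/D/1 waiting time formula:
$$1+\rho\,\Theta(u)=\sum_{k=0}^{\lfloor u\rfloor}\frac{(-\rho(u-k))^k}{k!}\,e^{\rho(u-k)} .$$

On $[0,1)$ we have $\Theta'(u)=e^{\rho u}$. On $[1,\infty)$, $\Theta'$ is continuous and equals $\rho\int_{u-1}^u\Theta'$, so it has no first zero. Hence $\Theta$ is strictly increasing, and by (5.3) its limit is $1/(1-\rho)$. Define $f_\rho$ by
$$f_\rho(\Theta(u))=\Theta'(u),\qquad f_\rho(a)=0\ \text{ for }a\ge1/(1-\rho).$$

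This function is the fluid limit of the failure-free queue started with fresh jobs. Fluid limits for PS [4] and the time change used below [8] are standard tools. We give the short argument for our case.

**Lemma 4.** *Let $Q^w$ be the failure-free queue started with $w$ fresh unit jobs. Almost surely, as $w\to\infty$, $Q^w_{wa}/w\to f_\rho(a)$ locally uniformly in $a\notin\{\Theta(1),1/(1-\rho)\}$.*

*Proof.* Fix $L>1/(1-\rho)$. Almost surely,
$$e_w:=\sup_{t\le Lw}|Z_t-\rho t|/w\to0 .$$
So the first busy period ends at time $w/(1-\rho)+o(w)$. If a later busy period has age $v$ at a time $t\le Lw$, then the number of its arrivals so far lies between $v$ and $\rho v+2we_w$. That number is therefore $o(w)$, which settles the case $a>1/(1-\rho)$.

Let $\Theta_w(u)$ be the time at which $\int_0^tdv/Q^w_v$ reaches $u$, or the end of the first busy period if that comes earlier. Put $N_w(u)=w+Z_{\Theta_w(u)}$. A job that arrives when the integral equals $s\le u$ has received service $\min(1,u-s)$ by time $\Theta_w(u)$. Summing over jobs,
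$$\Theta_w(u)=\int_{(u-1)^+}^uN_w(v)\,dv .$$
Comparison with (5.3) gives $\sup_u|\Theta_w(u)/w-\Theta(u)|\le e_w/(1-\rho)$ for large $w$.

The number of jobs present at $\Theta_w(u)$ is $N_w(u)-N_w(u-1)\mathbf 1\{u\ge1\}$. By (5.4), this is $w\Theta'(u)+o(w)$, uniformly in $u$. The claim follows because $\Theta$ has a continuous inverse and $\Theta'$ is continuous except at 1. ∎

The bounds $w+Z_t-t\le Q_t^w\le w+Z_t$ give, for almost every $a$,
$$(1-(1-\rho)a)^+\le f_\rho(a)\le1+\rho a,\quad\text{with equality on the right for }a\le1. \tag{5.5}$$
For $\theta\in(0,1)$ we can therefore define
$$\psi(\theta,\rho)=\alpha\int_0^\infty\big(f_\rho(a)^\theta-1\big)\,a^{-1-\alpha}\,da .$$

**Lemma 5.** *For $L>1/(1-\rho)$ and $W_0=w\to\infty$,*
$$\mathbb E[W_1^\theta;\,A_1\le Lw]=w^\theta\big(1+(\psi(\theta,\rho)+o(1))\,\bar G(w)\big).$$

*Proof.* We need the limit of
$$\frac{\mathbb E[(W_1/w)^\theta-1;\,A_1\le Lw]}{\bar G(w)}-\frac{\bar G(Lw)}{\bar G(w)} .$$
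The second term, with its sign, tends to $-L^{-\alpha}$. This is the part of $\psi$ coming from $a>L$. We split the first term at $A_1=\varepsilon w$, where $\varepsilon<1$.

If $A_1\le\varepsilon w$, then $W_1=w+Y(A_1)$. This range contributes between 0 and $\rho\,\ell(\varepsilon w)/(w\bar G(w))$. By (5.1), the latter has a limit of order $\varepsilon^{1-\alpha}$.

On $(\varepsilon,L]$, the measures $\mathbb P(A/w\in da)/\bar G(w)$ converge weakly to $\alpha a^{-1-\alpha}da$. The functions $a\mapsto\mathbb E[(W_1/w)^\theta\mid A_1=wa]$ are bounded by $1+\rho L$. By Lemma 4 and uniform integrability, they converge to $f_\rho^\theta$ locally uniformly outside two points. So this range contributes the part of $\psi$ coming from $(\varepsilon,L]$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

**Theorem 5.** *Let $\bar G$ be regularly varying with index $-\alpha\in(-1,0)$, and let the jobs have a fixed size. The equation*
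$$\int_0^\infty\frac{f_\rho(a)^\alpha-1}{a^{1+\alpha}}\,da=0$$
*has a unique root $\rho(\alpha)\in(0,1)$, and $\rho_c=\rho(\alpha)$. More precisely:*

*(i) if $\rho<\rho(\alpha)$, then (2.1) holds;*

*(ii) if $\rho>\rho(\alpha)$, then $\Lambda<\lambda$, that is, $\limsup_{t\to\infty}\mathbb EQ_t/t>0$.*

*Proof.* By (5.3) and (5.4), $\Theta$ and $\Theta'$ depend continuously on $\rho$ in the supremum norm. So $f_{\rho'}\to f_\rho$ almost everywhere as $\rho'\to\rho$. By (5.5) and dominated convergence, $\psi$ is continuous.

Lemmas 2 and 4 show that $f_\rho\le f_{\rho'}$ almost everywhere when $\rho<\rho'$, and the inequality is strict on $(0,1]$. So $\psi$ is strictly increasing in $\rho$.

As $\rho\downarrow0$, we have $f_\rho\to\mathbf 1_{[0,1]}$ almost everywhere, and $\psi(\alpha,\rho)\to-1$. As $\rho\uparrow1$, (5.5) gives
$$\liminf\psi(\alpha,\rho)\ge\alpha\int_0^1\big((1+a)^\alpha-1\big)a^{-1-\alpha}\,da>0 .$$
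Hence the root exists and is unique.

(i) Choose $\theta\in(\alpha,1)$ with $\psi(\theta,\rho)<0$. Take $r\in(\rho,1)$ and $L=1/(1-r)$. By Lemmas 3 and 5, starting from $W_0=w$,
$$\mathbb EW_1^\theta-w^\theta\le(\psi(\theta,\rho)+o(1))\,w^\theta\bar G(w)+\mathbb E(M/r)^\theta .$$
The right side tends to $-\infty$, since $\theta>\alpha$. Proposition 3 applies with $H(w)=w^\theta$.

(ii) Choose $\theta\in(0,\alpha)$ with $\psi(\theta,\rho)>0$. Lemma 5 verifies the hypothesis of Proposition 5. ∎

**Remark.** The critical load depends neither on the job size nor on the slowly varying factor of $\bar G$. In particular, using smaller jobs at the same load does not enlarge the stability region. Corollary 1 and the bounds on $\delta$ following (5.1) give $\rho(\alpha)\sim1-\alpha$ as $\alpha\uparrow1$.

### 5.2 Extension to Bounded Jobs

**Theorem 6.** *If $\bar G$ is regularly varying with index $-\alpha\in(-1,0)$ and $0<\beta\le B\le b<\infty$, then*
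$$\frac{1-\alpha}{2-\alpha}\le\rho_c<1 .$$

*Proof.* The lower bound follows from Theorem 2 and $\delta\ge1-\alpha$.

For the upper bound, a state of total size $w$ contains at least $w/b$ jobs. So no job leaves if $A_1\le\beta w/b$, and then $W_1=w+Y(A_1)$. Otherwise $W_1\ge(w+Y(A_1)-A_1)^+$.

The proof of Lemma 5 applies to this lower bound for $W_1$, with the strong law for $Y$ in place of Lemma 4. The function $f_\rho$ is replaced by $1+\rho a$ for $a\le\beta/b$ and by $(1-(1-\rho)a)^+$ for $a>\beta/b$. Take $\theta=\alpha/2$. As $\rho\uparrow1$, the integral that replaces $\psi(\theta,\rho)$ tends to
$$\alpha\int_0^{\beta/b}\big((1+a)^\theta-1\big)a^{-1-\alpha}\,da>0 .$$
Proposition 5 therefore gives instability for all $\rho$ close to 1. ∎

## 6 Concluding Remarks

The assumption $\mathbb EA<\infty$ of [9] is exactly right for almost sure divergence, but instability at all loads reaches further. For light-tailed jobs it holds precisely when $\delta=0$, and a logarithmic moment guarantees it precisely when the exponent is below 4. Corollary 2 shows that no condition monotone in the availability periods can describe this boundary.

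Two questions remain. Theorem 5 does not decide the case $\rho=\rho(\alpha)$. Also, our stability results assume light-tailed jobs, and we expect a criterion for heavy-tailed jobs to involve the two distributions jointly.
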